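# Strong Solvability of Interval Integer Programming Problems with One and with Two Inexact Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**Strong Solvability of Interval Integer Programming Problems with One and with Two Inexact Constraints.** We determine, in terms of the number of inexact constraints, the complexity of deciding whether an interval system with integer variables is feasible for every choice of its coefficients. For equations in nonnegative mixed-integer variables, the problem is coNEXP-complete with one inexact equation and undecidable with two. For inequalities in integer variables of arbitrary sign, it is NP-complete with one inexact inequality and undecidable with two. Both undecidable problems are $\Pi^0_1$-complete, already in a fixed dimension. For equations, the same classification holds for finiteness of the optimal value.

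**Starke Lösbarkeit ganzzahliger Intervall-Optimierungsprobleme mit einer und mit zwei ungenauen Nebenbedingungen.** Wir fragen, ob ein Intervallsystem für jede Wahl seiner Koeffizienten lösbar ist. Für Gleichungen in nichtnegativen gemischt-ganzzahligen Variablen ist dieses Problem bei einer ungenauen Gleichung coNEXP-vollständig und bei zweien unentscheidbar. Für Ungleichungen in ganzzahligen Variablen beliebigen Vorzeichens ist es bei einer ungenauen Ungleichung NP-vollständig und bei zweien unentscheidbar.

## 1. Introduction

We ask whether one can decide that

$$\sup\{c^Tx \mid Ax=b,\ x\ge0,\ x_j\in\mathbb Z \text{ for } j\in J\} \tag{1}$$

is finite for all real $A\in A^I$, $b\in b^I$, $c\in c^I$. The entries vary independently in closed intervals with rational endpoints. Following Rohn [1], we call this property *strong solvability*. It guarantees that a model can be used whatever data arrive. Its verification has two parts:

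(a) to decide *strong feasibility*, that is, feasibility for all choices of the data;

(b) given (a), to decide whether the objective function is always bounded from above.

Call a row of $(A^I\mid b^I)$ *inexact* if it contains a nondegenerate interval, and let $p$ bound the number of inexact rows. For $J=\emptyset$, Rohn settled (a) by $2^p$ linear programs and (b) by one more. With $p$ unrestricted, (a) is coNP-hard [2]. For inequalities in real variables, (a) is polynomial [3].

We determine what becomes of these results, for every $p$, when integer variables are admitted. Besides (1) we treat the system

$$Ax\le b,\qquad x\in\mathbb Z^n. \tag{2}$$

The complexity of (a) is as follows.

| | $p=0$ (classical) | $p=1$ | $p\ge2$ |
|---|---|---|---|
| constraints of (1) | NP-complete | coNEXP-complete | $\Pi^0_1$-complete |
| system (2) | NP-complete | NP-complete | $\Pi^0_1$-complete |

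Here $\Pi^0_1$-complete means equivalent to the complement of the halting problem. Thus the four linear programs that suffice for two inexact equations in real variables cannot be replaced by any algorithm in the mixed-integer case. Rohn's answer to (b), on the other hand, remains valid.

The closest earlier work concerns other kinds of uncertainty. If only $b$ varies in (2), strong feasibility is polynomial in fixed dimension, by the theorem of Eisenbrand and Shmonin [4], which extends work of Kannan. Poss, Kurtz, Goerigk and Henke [5] proved undecidability for several robust problems with unbounded integer variables, among them two-stage problems with decision-dependent uncertainty. The use of Hilbert's tenth problem in optimization goes back to Jeroslow [6]. In our setting the uncertain quantities are real and independent, and each occurs only once. Their integrality and all relations between them must therefore be forced by the *absence* of solutions, within two rows.

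Sections 2–4 deal with (a), and Section 5 with (b).

## 2. Strong Feasibility with One Inexact Constraint

A system obtained by fixing all coefficients in their intervals is called a *subsystem*. We write $\mathbb N=\{0,1,\dots\}$ and use the maximum norm. "Exponential" means at most $2^{q(L)}$, where $q$ is a polynomial and $L$ is the binary length of the input.

**Theorem 1:** *Strong feasibility of the constraints of (1) with at most one inexact row is coNEXP-complete. Hardness holds with a single inexact coefficient.*

*Proof of the upper bound:* Add a variable $x_1$ fixed at $0$ and another variable fixed at $1$. The inexact equation can then be written as $\theta^Tx=0$, where $\theta$ ranges over a box with $\theta_1=1$. Let $C$ consist of the positive multiples of the vectors in this box. Let $S\subset\mathbb R^n$ be the solution set of the other constraints, including integrality; we may assume $S\ne\emptyset$. Call $\theta\in C$ *bad* if $\theta^Tx\neq0$ for all $x\in S$. We need a certificate for the existence of a bad vector that can be checked in exponential time.

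We use the standard decomposition (cf. [7])

$$S=(P_1\cup\dots\cup P_h)+\Big\{\sum_j m_jd_j \Bigm| m_j\in\mathbb N\Big\}. \tag{3}$$

The $d_j$ are integer generators of the recession cone of the continuous relaxation. The $P_t$ are the nonempty polytopes obtained by intersecting $S$ with a cube of exponential side and fixing the integer variables. Indeed, a point of $S$ is a convex combination of vertices of the relaxation plus a nonnegative combination of at most $n$ vectors $d_j$, and the integer parts of the latter coefficients can be split off.

This description is computable in exponential time. Multiply $S$ by a common denominator, so that all vertices of the $P_t$ become integral. Let $H\ge2$ be an integer bounding the norms of these vertices, of the $d_j$, of all their pairwise differences, and of integer normals defining $C$. Then $\log H$ can be taken exponential.

Put $\gamma_j=\theta^Td_j$ and $\Gamma=\sum_j\mathbb N\gamma_j$. A vector $\theta\in C$ is bad exactly when every interval $-\theta^TP_t$ misses $\Gamma$.

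As in the work of Frank and Tardos [8], we shall replace $\theta$ by a vector that gives the same signs to all small integer forms. Call two vectors *$B$-equivalent* if they give the same sign to every integer form $f$ with $\|f\|\le B$. For $B\ge H$, this preserves membership in $C$ and the signs and order of the $\gamma_j$.

The inequalities $f^Tr\ge0$, taken for all such $f$ with $f^T\theta\ge0$, define a pointed cone containing $\theta$. Carathéodory's theorem and Cramer's rule give

$$\theta=\sum_{i=1}^k\lambda_ir_i,\qquad k\le n,\quad\lambda_i>0,\quad 0\ne r_i\in\mathbb Z^n,\quad\|r_i\|\le(nB)^n, \tag{4}$$

where each $f^Tr_i$ is zero or has the sign of $f^T\theta$. In particular $|f^T\theta|=\sum_i\lambda_i|f^Tr_i|$. This has three consequences.

(i) Every combination of all the $r_i$ with positive coefficients is $B$-equivalent to $\theta$. One of them is the integer vector $\sum_i r_i$.

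(ii) Given $0<g\le\gamma$, replace each $\lambda_i>\gamma$ by the number in $(0,g]$ congruent to it modulo $g$. The resulting vector $\theta'$, which we call the *reduction* of $\theta$, satisfies $\|\theta'\|\le n(nB)^n\gamma$. For integer $f$ with $\|f\|\le B$, the difference $|f^T\theta|-|f^T\theta'|$ belongs to $g\mathbb N$, and it vanishes if $|f^T\theta|\le\gamma$.

(iii) Taking $B=H$, every nonzero $|\gamma_j|$ lies in one of at most $n$ intervals $[\lambda_i,\Delta\lambda_i]$, where $\Delta=n^2H(nH)^n$.

Now let $\theta$ be bad. We distinguish three cases.

*Case 1: all $\gamma_j\ge0$.* Replacing $S$ by $-S$ also covers the case that all $\gamma_j\le0$. Suppose first that positive values $\gamma_j$ exist. Let $g$ be the least of them and $\gamma$ any one of them. Call $j$ *large* if $\gamma_j>\gamma$, and let $R$ be a positive integer with

$$\|\theta\|\le R\gamma_j\quad\text{for all large } j. \tag{5}$$

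We claim that the reduction $\theta'$ with $B=2nH^2R$ is bad.

Suppose that $\theta'^T(y+D+D')=0$, where $y\in P_t$, $D$ is a sum of vectors $d_j$ with large $j$, and $D'$ is a sum of other vectors $d_j$. By $B$-equivalence, (5) also holds for $\theta'$. Since $\theta'^TD\le nH\|\theta'\|$, the sum $D$ has at most $nHR$ terms. Hence the vertices of $P_t+D$ have norm at most $B$.

The interval $I=-\theta^T(P_t+D)$ misses $\Gamma$, whereas $I'=-\theta'^T(P_t+D)$ contains the number $\theta'^TD'=\theta^TD'\in\Gamma$. If $I$ were negative, then $I'$ would be negative too. So $I$ is positive, and it is shorter than $g$ because it misses $g\mathbb N$. By (ii), applied to the vertices and their differences, $I=I'+mg$ for some $m\in\mathbb N$. Then $I$ meets $\Gamma$, a contradiction. The claim is proved.

Apply the claim first with $\gamma=\max_j\gamma_j$ and $R=1$. Then repeatedly replace $\gamma$ by the largest positive value $\gamma_j<\gamma/\Delta$, and $R$ by $\Delta n(nB)^n$. A reduction keeps all values $\gamma_j\le\gamma$ and preserves the order of all values, so (5) continues to hold. By (iii), the process ends after at most $n$ reductions. Each step replaces $R$ by at most $(nHR)^{O(n)}$, so $\log R$ remains exponential.

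We arrive at a bad $\theta$ satisfying (5) for every $j$ with $\gamma_j>0$. If there are no such $j$, this holds from the start with $R=1$. Put $B=2nH^2R$ again and regard all these $j$ as large. Then every $B$-equivalent vector $\theta'$ is bad: in the preceding argument now $\theta'^TD'=0$, and $0\notin I$ implies $0\notin I'$. By (i), there is an integer bad vector with exponentially many digits.

*Case 2: the $\gamma_j$ take both signs and are commensurable.* Then $\Gamma=g\mathbb Z$ for some $g>0$, and every interval $-\theta^TP_t$ is shorter than $g$. Reduce with $B=H$ and $\gamma=g$. The $\gamma_j$ stay in $g\mathbb Z$, and the intervals are shifted by multiples of $g$. Hence

$$\theta'^Td_j=k_jg,\qquad l_tg<-\theta'^Ty<(l_t+1)g\quad(y\text{ a vertex of }P_t),$$

with integers $k_j,l_t$ of modulus at most $\Delta+1$. Together with $\theta'\in C$ and $g>0$, these relations imply badness. Applying (i) to $(\theta',g)\in\mathbb R^{n+1}$ with $B=\Delta+2$, we again obtain an integer bad vector with exponentially many digits.

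*Case 3: the $\gamma_j$ take both signs and are incommensurable.* Some positive and some negative $\gamma_j$ have an irrational ratio, so $\Gamma$ is dense. Hence $\theta^Tx$ is constant on each $P_t$. Take (4) with $B=H$. Then each $r_i$ belongs to $C$, each $r_i^Tx$ is constant on each $P_t$, and the system

$$r_1^Tx=\dots=r_k^Tx=0,\qquad x\in S, \tag{6}$$

has no solution. Conversely, integer vectors with these three properties take integer values on $S$. Any combination of them with positive, rationally independent coefficients is therefore bad.

In all cases a certificate consists of integer vectors $r_1,\dots,r_k\in C$, $1\le k\le n$, such that (6) has no solution and, if $k>1$, each $r_i^Tx$ is constant on each $P_t$. To check (6), eliminate its continuous variables by the exponentially many extreme rays of the projection cone. Then apply Kannan's algorithm [9], whose running time is $n^{O(n)}$ times a polynomial in the length of its input. This takes exponential time.

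*Proof of hardness:* Let a formula in 3-conjunctive normal form be given by a circuit that computes each clause from its number. Its unsatisfiability is coNEXP-complete [10]. We encode assignments by residues, following Stockmeyer and Meyer [11] and, for the choice of primes, Haase [12].

For all sufficiently large $i$ there is a prime between $i^3$ and $(i+1)^3$ [13]. Number the Boolean variables by such $i$, and assign all primes in this range to variable $i$. An integer $r$ gives the value "true" at a prime $\pi$ if $\pi\mid r$, and "false" otherwise.

Let $F$ consist of the triple $(1,1,0)$ and of the following triples $(m,r,1)$. Choose a clause and primes $\pi_1,\pi_2,\pi_3$ assigned to the variables of its three literals. Put $m=\pi_1\pi_2\pi_3$, and take any $r$ with $0\le r<m$ that makes each literal false at its prime.

Membership in $F$ has certificates of polynomial length. Hence the binary digits of its members are a projection of the 0–1 solutions of a linear system constructible in polynomial time. Consider

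$$g\,x_0=v,\quad x_0=z+\lambda,\quad mv=u,\quad r\le m\lambda\le r+u,\quad(m,r,u)\in F,$$

with $z\in\mathbb N$, $\lambda,v\in[0,1]$ and the single inexact coefficient $g\in[0,1]$. A product of a binary digit and a variable in $[0,1]$ is described exactly by four linear inequalities. So this system can be written in the form (1).

The triple $(1,1,0)$ gives a solution exactly when $g=0$. For $g>0$, a triple $(m,r,1)$ gives a solution exactly when $1/g\in m\mathbb N+[r,r+1]$.

Suppose that the formula is unsatisfiable and $g>0$. Fix one prime for each variable and read an assignment from $Z=\lfloor1/g\rfloor$. A false clause, with $r=Z\bmod m$, gives a solution. If the formula is satisfiable, the Chinese remainder theorem yields $Z\ge1$ that represents a satisfying assignment at all assigned primes. The subsystem with $g=1/(Z+\frac12)$ is then infeasible, Q.E.D.

**Theorem 2:** *Strong feasibility of (2) with at most one inexact row is NP-complete.*

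*Proof:* Hardness is classical. Let $P$ be the convex hull of the integer solutions of the exact rows. It is a polyhedron described by inequalities of polynomial length each, and membership in it is in NP [14, Chapter 17]. A half-space contains one of these integer solutions if and only if it meets $P$.

By [3], an interval system of inequalities in real variables is strongly feasible if and only if one vector solves all its subsystems. Our problem is therefore equivalent to the existence of $x\in P$ with
$$\sum_j\max(\underline a_jx_j,\bar a_jx_j)\le\underline b,$$
where the bounds refer to the inexact row. This condition is a system of linear inequalities of polynomial length each. So $x$ can be chosen of polynomial length, Q.E.D.

## 3. Strong Feasibility with Two Inexact Constraints

Both reductions start from systems $\Sigma$ with integer unknowns $K_1,\dots,K_k$ and real unknowns $s_1,\dots,s_n$. Their inequalities have the forms

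$$K_ls_j<s_i,\qquad s_i<K_ls_j,\qquad\sum_jc_js_j<0\quad(c_j\in\mathbb Z). \tag{7}$$

**Lemma 1:** *There is a computable sequence of systems (7), with fixed numbers of unknowns and inequalities, whose unsolvability is $\Pi^0_1$-hard. All their solutions are positive.*

*Proof:* By the Davis–Putnam–Robinson–Matiyasevich theorem [15], the absence of positive integer zeros is $\Pi^0_1$-hard for a computable sequence of integer polynomials $D(K)=\sum_\mu c_\mu\mu(K)$ with fixed number of variables and bounded degree. Let $\mu$ run over all monomials up to that degree.

Introduce unknowns $s_\mu^->0$ and $s_\mu^+>0$. For the constant monomial, let both be the same unknown $s_*$. For every other monomial, fix a factorization $\mu=K_l\nu$ and require
$$s_\mu^-<K_ls_\nu^-,\qquad K_ls_\nu^+<s_\mu^+.$$
Finally require
$$\sum_{c_\mu>0}c_\mu s^+_\mu+\sum_{c_\mu<0}c_\mu s^-_\mu<s_*,\qquad
\sum_{c_\mu>0}c_\mu s^-_\mu+\sum_{c_\mu<0}c_\mu s^+_\mu>-s_*.$$

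In a solution, the monomials of degree one force $K_l\ge1$. Induction gives $s_\mu^-\le\mu(K)s_*\le s_\mu^+$. Hence $|D(K)|<1$, so $D(K)=0$. Conversely, a positive integer zero gives the solution $s_\mu^\pm=\mu(K)(1\pm\eta)^{\deg\mu}$ for small $\eta>0$, Q.E.D.

The inequalities (7) are homogeneous in $s$. Thus in a solution $s$ can be taken rational and arbitrarily small.

**Theorem 3:** *Strong feasibility of the constraints of (1) is $\Pi^0_1$-hard for systems with two inexact rows and fixed numbers of rows and columns, in which all integer variables but one are binary.*

*Proof:* The inexact equations are

$$g\,x_0-\sum_{j=1}^na_jw_j=v,\qquad\sum_{i=1}^mq_iw_i'=v', \tag{8}$$

with coefficients $g,a_j,q_i\in[0,1]$. The variables satisfy
$$x_0=z+\lambda,\qquad z\in\mathbb N,\qquad\lambda,w_j,w_i'\in[0,1],\qquad v,v'\in[0,m].$$

A *test* is a finite set of exact linear constraints on the bounded variables. Using binary variables, we require at least one test from a finite list to hold. A test *fails* for given coefficients if it is inconsistent with the constraints just stated. A subsystem is thus infeasible exactly when all tests fail. We construct the list so that this is possible if and only if $\Sigma$ is solvable.

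Among the $q_i$ are coefficients named $\alpha_l,\beta_l$, $l=0,\dots,k$. Entries of $w,w'$ not mentioned in a test are set to zero.

The first test has $\lambda=1$, weight $1$ on $\alpha_0$, and $v\le v'$. It fails exactly when $\alpha_0<g$. In particular, its failure gives $g>0$.

For each $l$, take the test with weights $1-\lambda$ on $\alpha_l$ and $\lambda$ on $\beta_l$, and with $v=v'$. It fails exactly when the closed segment between $\alpha_l$ and $\beta_l-g$ misses $g\mathbb N$. Put $K_l=\lfloor\alpha_l/g\rfloor+1$. Since $(K_l-1)g\le\alpha_l$, failure implies $\beta_l-g>(K_l-1)g$. The tests introduced so far therefore force

$$\alpha_0<g<\beta_0,\qquad\alpha_l<K_lg<\beta_l\quad(l=1,\dots,k). \tag{9}$$

Let $s_j$ be the fractional part of $a_j/g$. With $w_j=1$ and $v=0$, the first equation of (8) has a solution with $\lambda=s_j$. If $0<a_j<g$, this is its only solution. We can consequently force any strict inequality between $\sum_iq_i\omega_i(s_j)$ and $\varphi(s_j)$, where each $\omega_i(\lambda)$ is $0$, $1$ or $\lambda$, and $\varphi$ is rational and affine. The test consists of $w_j=1$, $v=0$, $w_i'=\omega_i(\lambda)$, and the opposite weak inequality between $v'$ and $\varphi(\lambda)$.

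Using new coefficients $q$ or $q_1,\dots,q_n$ for each inequality of $\Sigma$, force

$$\begin{aligned}
&\beta_ls_j+q<1<\alpha_0s_i+q&&\text{for }K_ls_j<s_i,\\
&\beta_0s_i+q<1<\alpha_ls_j+q&&\text{for }s_i<K_ls_j,\\
&q_j>\tfrac12+c_js_j\ \ (j=1,\dots,n),\quad\textstyle\sum_jq_j<\tfrac n2&&\text{for }\textstyle\sum_jc_js_j<0.
\end{aligned} \tag{10}$$

If all tests fail, then (9), (10) and $s\ge0$ show that $(K,s)$ solves $\Sigma$.

Conversely, take a solution with $s$ sufficiently small. Put $K_0=1$, $g=1/(1+\max K_l)$ and $a_j=gs_j$. Choose $\alpha_l$ slightly below and $\beta_l$ slightly above $K_lg$. Then $\alpha_0<g$, and both $\alpha_l$ and $\beta_l-g$ lie strictly between $(K_l-1)g$ and $K_lg$. Since (7) is strict, the remaining coefficients can be chosen in $(0,1)$ to satisfy (10). All tests fail, Q.E.D.

**Note:** The unbounded integer variable is necessary. If all integer variables have given bounds, strong feasibility is a first-order statement about real numbers, and is decidable by Tarski's theorem.

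The preceding proof reads coefficients by means of a continuous variable. System (2) needs a different construction.

**Theorem 4:** *Strong feasibility of (2) is $\Pi^0_1$-hard for systems with two inexact rows, exact right-hand side, and fixed numbers of rows and columns.*

*Proof:* Consider finite lists of plane vectors, called *generators* and *targets*. Their first coordinates are rational linear forms in parameters $\theta_i\in[0,1]$. Their second coordinates are rational linear forms in independent parameters $\theta_i'\in[0,1]$. The requirement

$$\text{some sum of generators is}\ \le\ \text{some target}, \tag{11}$$

where repetitions and the empty sum are allowed, is a system (2) with two inexact rows. Indeed, use integer multiplicities for the generators and binary variables to select the target. After clearing denominators, (11) reads $\theta^TW\le0$, $\theta'^TW'\le0$, where the integer vectors $W,W'$ are determined by exact linear equations.

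We first construct an auxiliary problem in which the two coordinates share most of their parameters. We then remove the sharing.

*Step 1: the auxiliary problem.* Write the inequalities of $\Sigma$ as
$$K_{l(t)}f_t(s)>h_t(s),\qquad t=1,\dots,T,$$
with linear forms $f_t,h_t$. The nonnegative parameters are $y_l,y_l'$ and the *shared parameters* $M,\sigma,\delta,w_l,s_j$. We impose

$$\sigma<M/100,\qquad\delta<M/100,\qquad w_l<M/100. \tag{12}$$

Write $u\preceq v$ if $v-u$ is a nonnegative combination of $(3,-1)$ and $(-1,3)$. Equivalently,
$$3u_1+u_2\le3v_1+v_2,\qquad u_1+3u_2\le v_1+3v_2.$$
Let $\langle X,X'\rangle$ be the vector $v$ with $3v_1+v_2=5X$ and $v_1+3v_2=-X'$. A star denotes interchange of the two coordinates of a vector. Thus $\langle Y,Y'\rangle\preceq\langle X,X'\rangle$ means $Y\le X$ and $Y'\ge X'$, and the same holds with stars on both sides.

Put $c_t=t/(T+1)$ and $f_0=f_{T+1}=0$. The generators are
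$$G_t=\langle M+c_t^2\sigma+f_t(s),\ M+c_t\sigma\rangle\quad(0\le t\le T+1),\qquad G_*=\langle M+2\sigma,\ M+2\sigma\rangle^*.$$
For each $l$ there are two targets,

$$(2y_l,-y_l')+\langle M-\delta,\ w_l+\delta\rangle, \tag{13}$$

$$(-y_l,2y_l')+\langle M+2\sigma+2w_l-\delta,\ 2w_l+\delta\rangle^*. \tag{14}$$

For each $t=1,\dots,T$, with $l=l(t)$, there is the target

$$(2y_l,-y_l')+\langle c_t^2w_l+h_t(s)+50\delta,\ c_tw_l-50\delta\rangle. \tag{15}$$

Call the parameters *blocking* if they satisfy (12) and no sum of generators is $\preceq$ a target.

*Step 2: blocking parameters give a solution of $\Sigma$.* Fix $l$, omit this index, and put $d=y-y'$. Then
$$(2y,-y')=\langle y+d/5,\ y-3d\rangle,\qquad(-y,2y')=\langle y-6d/5,\ y+2d\rangle^*.$$
Using $G_0,G_{T+1}$ for (13) and $G_*$ for (14), we see that
$$\begin{aligned}
I&=[\,y-3d+w+\delta,\ \ y+d/5+M-\delta\,]&&\text{misses }\mathbb NM+\mathbb N(M+\sigma),\\
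I_*&=[\,y+2d+2w+\delta,\ \ y-6d/5+M+2\sigma+2w-\delta\,]&&\text{misses }\mathbb N(M+2\sigma).
\end{aligned}$$

If $d\ge0$, the right endpoint of $I$ is positive, so $I$ is shorter than $M$. This gives $16d/5<w+2\delta$. If $d<0$, the same argument for $I_*$ gives $-16d/5<2\delta$. In either case $|d|<M/100$. Hence both right endpoints are positive, and $I$ is longer than $\sigma$.

Let $KM$ be the largest multiple of $M$ not exceeding the right endpoint of $I$. The numbers $KM+i\sigma$, $0\le i\le K$, can neither enter $I$ nor jump over it. Therefore
$$y+d/5-\delta<KM,\qquad K(M+\sigma)<y-3d+w+\delta.$$
Similarly, some integer $K'$ satisfies
$$y-6d/5+2w-\delta<K'(M+2\sigma)<y+2d+2w+\delta.$$
The first two inequalities give $K\sigma<7M/100$. Both $K(M+2\sigma)$ and $K'(M+2\sigma)$ are thus within $M/4$ of $y$, so $K=K'$.

With $\xi=y-KM$ and $e=w-K\sigma$, our four inequalities say that each of
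$$\xi+d/5,\qquad-\xi+3d-e,\qquad\xi-6d/5+2e,\qquad-\xi-2d-2e$$
is less than $\delta$. Their combination with weights $16,32,41,25$ vanishes identically. Hence each has modulus at most $7\delta$. The sum of the last two gives $|d|\le4.4\delta$. The first then gives $|\xi|\le7.9\delta$, and the second gives $|e|\le28.1\delta$. Consequently

$$|\xi|+3|d|+|e|\le50\delta. \tag{16}$$

Put $K_l=K$. For $t$ with $l(t)=l$, compare $KG_t$ with (15). The inequality required of the second bracket entries is $\xi-3d+c_te\le50\delta$, and it holds by (16). So the inequality required of the first entries must be violated:
$$Kf_t(s)-h_t(s)>\xi+d/5+c_t^2e+50\delta\ge0.$$
Thus $(K,s)$ solves $\Sigma$.

*Step 3: a solution of $\Sigma$ gives blocking parameters.* Put $M=1$, $y_l=y_l'=K_l$ and $w_l=K_l\sigma$. Choose $\sigma>0$ small, then scale $s$ to be sufficiently small relative to $\sigma$, and finally choose $\delta>0$ sufficiently small relative to $s$.

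Every generator has coordinate sum close to $1$. Hence a sum that is $\preceq$ a target has a bounded number of terms, independently of these small quantities. Suppose it has $z$ terms of the kinds $G_t$ and $z_*$ terms $G_*$, and write $K=K_l$.

For (13) or (15), smallness and integrality give $5z-z_*\le5(K+1)$ and $z-5z_*\ge K$. Thus $24z_*\le5$, so $z_*=0$. Symmetrically, $z=0$ for (14). We now exclude each target.

For (14) we would need
$$K(1+2\sigma)+\delta\le z_*(1+2\sigma)\le(K+1)(1+2\sigma)-\delta,$$
which is impossible.

For (13), the first bracket entry of every $G_t$ is at least $1$, so $z\le K$. The second entries then sum to at most $K(1+\sigma)$, whereas $K(1+\sigma)+\delta$ is required.

For (15), smallness gives $z=K$. If $m_i$ is the multiplicity of $G_i$, then
$$\sum_im_i\big(c_i^2\sigma+f_i(s)\big)\le Kc_t^2\sigma+h_t(s)+50\delta,\qquad
\sum_im_ic_i\sigma\ge Kc_t\sigma-50\delta.$$
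It follows that $\sigma\sum_im_i(c_i-c_t)^2=O(\|s\|+\delta)$. By our choices, $m_i=0$ for $i\ne t$. The first inequality becomes $Kf_t(s)\le h_t(s)+50\delta$, which is false for small $\delta$.

*Step 4: removal of the sharing.* Add a parameter $\varepsilon$. Give it and every shared parameter an independent primed copy. From now on, first coordinates use the original parameters and second coordinates use the primed ones.

Choose an integer $R$ such that changing every shared parameter by at most $8$ changes the second coordinate of each auxiliary generator and target by at most $R-1$. Form an instance of (11) as follows.

- Subtract $(0,R\varepsilon')$ from each auxiliary generator, and add $(R\varepsilon,R\varepsilon')$ to each auxiliary target.
- Add the generators $(3\varepsilon,-\varepsilon')$ and $(-\varepsilon,3\varepsilon')$.
- Add the targets $(-\varepsilon,0)$, $(0,-\varepsilon')$, and $(100a-M,0)$ for $a=\sigma,\delta,w_1,\dots,w_k$.
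- For each shared parameter $a$, add the targets $(3a/4,\,-a'/4-\varepsilon')$ and $(-a/4-\varepsilon,\,3a'/4)$.

Suppose that a subsystem is infeasible. The empty sum shows that $\varepsilon,\varepsilon'>0$ and that (12) holds. Rescale the two rows separately so that $\varepsilon=\varepsilon'=1$. Multiples of $(3,-1)$ show that no integer lies in $[a'/4+1,\,a/4]$. Hence $a-a'<8$, and symmetrically $a'-a<8$.

We claim that the unprimed shared parameters, together with $y_l,y_l'$, are blocking. Otherwise some sum $u$ of auxiliary generators and some auxiliary target $v$ satisfy
$$u+\mu_1(3,-1)+\mu_2(-1,3)=v,\qquad\mu_1,\mu_2\ge0.$$
After rounding $\mu_1,\mu_2$ down, the left side is at most $v+(1,1)$. By the choice of $R$, each modified generator is at most the auxiliary one, and the modified target is at least $v+(1,1)$. This solves (11), a contradiction. By Step 2, $\Sigma$ is solvable.

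Conversely, let $\Sigma$ be solvable. Take the parameters of Step 3, let all primed copies equal the originals, and choose $\varepsilon>0$ very small. All generators have positive coordinate sum, which excludes the targets in the third item.

The targets in the fourth item have coordinate sum less than $1/2$, so only the two new generators could be used for them. These generators are $\succeq0$, while those targets are not. Since $\le$ implies $\preceq$, those targets are excluded too.

Finally, a solution for a modified auxiliary target gives a sum of modified auxiliary generators that is $\preceq$ this target. Only boundedly many sums can occur, and each violates a required inequality strictly when $\varepsilon=0$. Hence none occurs for small $\varepsilon$. Scaling all parameters into $[0,1]$ gives an infeasible subsystem, Q.E.D.

**Note:** The infeasible subsystems constructed in both proofs can be chosen rational. Theorems 3 and 4 therefore remain true if only rational choices of the coefficients are admitted.

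## 4. Infeasible Subsystems

In general, rational subsystems do not suffice. The equation $ax_1=x_2$, with $a\in[1,2]$ and positive integer variables, is feasible exactly for rational $a$. We show that algebraic subsystems do suffice. All semialgebraic sets below are defined over $\mathbb Q$.

**Lemma 2:** *Let $e$ list the entries of a real system $Cz\le d$ with no integer solution. There is a semialgebraic set $E\ni e$ with the following property. If $e'\in E$ satisfies exactly the same homogeneous rational linear relations as $e$, then the system with entries $e'$ has no integer solution.*

*Proof:* We use induction on the number of unknowns. Let $P$ be the real solution set. If $P$ is empty, as it must be in dimension zero, let $E$ express emptiness.

If $P$ has interior points, it lies in a slab $k_1\le u^Tz\le k_2$ with integers $k_1,k_2$ and a nonzero integer vector $u$. This follows from the flatness theorem [16], which bounds the lattice width of a convex body without integer points in terms of the dimension. For unbounded $P$, apply it to the intersections with growing balls; only finitely many $u$ can occur, since $P$ contains a fixed ball. We require the solution set for $e'$ to lie in the same slab.

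If $P$ is nonempty without interior points, some row with nonzero left side is an equality throughout $P$. We require the same of the corresponding row for $e'$. The two equations have the same integer solutions, by the assumption on linear relations.

In both cases the integer solutions for $e'$ are confined to finitely many fixed affine lattices of smaller dimension. Parametrizing each lattice gives a system whose entries are fixed rational linear functions of $e'$. Apply the induction hypothesis to these systems and intersect the resulting conditions, Q.E.D.

**Theorem 5:** *If the constraints of (1), or the system (2), have an infeasible subsystem, then they have one with real algebraic coefficients. Strong feasibility belongs to $\Pi^0_1$, and in both forms it is $\Pi^0_1$-complete for every bound $p\ge2$.*

*Proof:* Let $\theta$ list the coefficients of an infeasible subsystem. Eliminate the continuous variables by the Fourier–Motzkin method without divisions. The entries $e(\theta)$ of the resulting system are polynomials in $\theta$, of degree at most $D$, say. The same formulas hold wherever finitely many polynomials keep their signs.

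Take $E$ from Lemma 2. Let $V$ consist of the $\theta'$ in the given intervals that preserve these signs, satisfy $e(\theta')\in E$, and annihilate the ideal of all rational polynomials vanishing at $\theta$. This set is semialgebraic and contains $\theta$. It suffices to find an algebraic $\theta'\in V$ such that $f(\theta')\ne0$ for every rational polynomial $f$ of degree at most $D$ with $f(\theta)\ne0$.

Choose a transcendence basis $\eta=(\eta_1,\dots,\eta_k)$ among the entries of $\theta$; we may assume $k\ge1$. Fix a basis of $\mathbb Q(\theta)$ over $\mathbb Q(\eta)$. The matrix of multiplication by $f(\theta)$ depends linearly on $f$. So for all our $f$, one common denominator turns it into a matrix of polynomials in $\eta$ of bounded degree. Its determinant $N_f$ is nonzero and has degree less than some $\Lambda$ independent of $f$.

The Cayley–Hamilton theorem gives $N_f(\eta)=f(\theta)Q_f(\theta)$ for a rational polynomial $Q_f$. This identity holds throughout $V$. It is therefore enough to ensure that $N_f(\eta')\ne0$ for all these $f$.

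The projection of $V$ to the coordinates $\eta$ contains a neighbourhood of $\eta$, because these coordinates are algebraically independent. In that neighbourhood choose
$$\eta_i'=\rho_i+\omega^{\Lambda^{i-1}},\qquad\rho_i\in\mathbb Q,\quad\omega=2^{1/\Lambda^k}.$$
Then $N_f(\eta')$ is a nonzero rational polynomial in $\omega$ of degree less than $\Lambda^k$, so it does not vanish. By Tarski's theorem, the fibre of $V$ over $\eta'$ contains a real algebraic point. This proves the first assertion.

One can decide whether a convex set given by a first-order formula over the reals with integer coefficients contains an integer point [17]. Hence feasibility of an algebraic subsystem is decidable. Enumerating these subsystems proves membership in $\Pi^0_1$. Theorems 3 and 4 give completeness, Q.E.D.

## 5. Strong Solvability

Write $A^I=[\underline A,\bar A]$ and $c^I=[\underline c,\bar c]$. Rohn's criterion for (b) is unaffected by integrality.

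**Theorem 6:** *Problem (1) is strongly solvable if and only if its constraints are strongly feasible and*

$$\max\{\bar c^Tx\mid\underline Ax\le0,\ \bar Ax\ge0,\ x\ge0\}=0. \tag{17}$$

*Consequently, strong solvability is coNEXP-complete for $p=1$ and $\Pi^0_1$-complete for every $p\ge2$.*

*Proof:* If the constraints are strongly feasible, so is their continuous relaxation. Under (17), every relaxed problem has a finite optimum by [1, Theorem 3]. Hence (1) is always finite.

If (17) fails, there is an integer vector $d\ge0$ with $\underline Ad\le0\le\bar Ad$ and $\bar c^Td>0$. Taking a suitable convex combination in each row gives $A\in A^I$ with $Ad=0$. A feasible point $x$ of any subsystem with this matrix yields feasible points $x+md$, $m\in\mathbb N$, on which the objective $\bar c$ is unbounded.

Condition (17) is a linear program. The upper bounds therefore follow from Theorems 1 and 5, and hardness follows by taking $c=0$, Q.E.D.

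**Note:** For rational data, a finite value of (1) is attained [7]. For irrational data it need not be, which is why we used a supremum. The hardness assertions also hold if attainment is required, since they use $c=0$.
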